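# Can Transformers Be Learned in Polynomial Time? A Study Through Quadratic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for learning softmax attention from random examples either freeze the query-key matrices or require the target weights to be non-degenerate. This paper shows that, for Gaussian inputs and a fixed architecture, neither restriction is needed. Fix the numbers of tokens, layers, heads and MLP neurons. Then every transformer with token dimension $d$ and weights bounded by $B$ can be learned to error $\epsilon$ from noiseless random examples in time $\mathrm{poly}(d,B,1/\epsilon)$. The weight matrices may have any rank, and heads may be sharply peaked, nearly equal, or cancel one another.

The result follows from a general theorem: every tame, polynomially Lipschitz function of a fixed number of unknown quadratic polynomials is learnable in polynomial time. The algorithm localizes a thin level set of the target through logarithmically many changes of Gaussian measure, until it can read off an unknown feature. The degree of the polynomial depends on the architecture, and we do not compute it.

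## 1 Introduction

A transformer decides which tokens interact through its query-key matrices, so a theory of learning transformers has to explain how these matrices can be found. Fu, Guo, Bai and Mei [FGBM23] asked which functions one attention layer can learn. They answered the question for random query-key matrices that are never trained. Their bounds depend on a kernel norm that grows exponentially with the degree of the target, so they say little about sharply peaked attention.

Chen and Li [CL24] gave the first algorithm that learns an unknown softmax layer from random examples. It needs a list of non-degeneracy conditions. They asked which of these conditions are necessary, noting that this is unclear even for one head. They also asked whether a transformer block, or a transformer of bounded depth, can be learned. Methods for feed-forward networks do not settle either question. They search for a hidden low-dimensional subspace, whereas a full-rank head depends on every direction of its input. This leaves the following question:

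> *Can **every** transformer of a given architecture be learned in polynomial time?*

We answer it for Gaussian inputs, when the dimension grows and the rest of the architecture is fixed. Our contributions are the following.

- Every tame, polynomially Lipschitz function of a fixed number of unknown quadratics is learnable in time polynomial in the dimension, the norms of the quadratics, and $1/\epsilon$ (Section 3.1).
- The same therefore holds for transformers with any fixed number of tokens, layers, heads and MLP neurons, with no condition on the weights beyond a norm bound (Section 3.2).
- Special cases include an arbitrary multi-head softmax layer, the layer of [FGBM23] with unknown query-key matrices, and deep feed-forward networks of fixed size with biases and smooth activations (Section 3.3).

### 1.1 Related work

**Learning attention.** The algorithm of [CL24] takes time $(Nd)^{O(M^3)}$ for $M$ non-degenerate heads on $N$ Boolean tokens. It is polynomial in $N$, which ours is not. Attention layers can also be recovered from chosen queries [BSHK26, KK26]. The representation of deep attention networks as functions of finitely many quadratic forms underlies attention-indexed models. The training dynamics of these models are studied in [XSZK26] under a high-rank assumption.

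**Learning hidden features.** Homogeneous ReLU networks of fixed size can be learned in time $\mathrm{poly}(d)\exp(\mathrm{poly}(1/\epsilon))$ by iteratively enlarging a subspace [CKM21, DIKR25]. One hidden ReLU layer of fixed width can be learned in polynomial time [CDG+23]. The closest work on quadratic features is [DKM+26]. It treats intersections of $k$ quadratic threshold functions, with running times of the form $d^{O_k(1)}F_k(1/\epsilon)$. Tameness is known to give finite sample complexity for fixed architectures [KCS+26], without an efficient algorithm.

**Sources of techniques.** Splitting a quadratic into a low-rank part and a nearly Gaussian part is standard [DKN10, DS14]. Our integration by parts is that of the Malliavin calculus, used for polynomial maps as in [BKZ18]. Lemma A.2(a) is a quantitative form of Amitsur's lemma on locally dependent operators [Ami65]. The entropy bound in Lemma B.3 is modeled on Chang's lemma [Cha02]. The use of Gaussian tilts is inspired by stochastic localization [Eld13].

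## 2 Preliminaries

The input consists of $N$ tokens in $\mathbb R^d$, stacked into $x\in\mathbb R^n$ with $n=Nd$. The learner sees independent pairs $(x,f_\star(x))$ with $x\sim\gamma=\mathsf N(0,I_n)$. Running time counts real arithmetic operations.

**Transformers.** The hidden states $h_1,\dots,h_N$ start as affine functions of $x$. Write $\tilde h_i=[h_i;1]$. An attention layer and an MLP layer act by

$$h_i\leftarrow h_i+\sum_{m=1}^M\sum_j \mathrm{softmax}_j\big(\tilde h_i^\top W_m\tilde h_j\big)V_m\tilde h_j,\qquad h_i\leftarrow h_i+\sum_{l=1}^{w}u_l\,\sigma(\langle w_l,\tilde h_i\rangle).$$

We allow masks, position-dependent matrices, and $\sigma(\cdot)/N$ in place of the softmax. A normalization $h\mapsto b+Ah/\sqrt{1+|A'h|^2}$ may be applied before or after any layer. This covers LayerNorm and RMSNorm with a positive stabilizer. The output is an affine scalar function of the final states.

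The *shape* consists of $N$, $M$, $w$, $\sigma$ and the sequence of layers. It does not include the dimensions or ranks of the matrices.

**Tame functions.** Fix an o-minimal expansion of the real field [vdD98], and call a set or function *tame* if it is definable in it. One such structure contains polynomials, $\exp$ and $\mathrm{erf}$ [Wil99], hence softmax, ReLU, tanh, SiLU and GELU. We use only two facts. Tameness is preserved by composition, Boolean operations and projection. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

A function $G:\mathbb R^k\to\mathbb R$ is *polynomially Lipschitz* if $|G(z)-G(z')|\le C(1+|z|+|z'|)^C|z-z'|$ for some $C$.

**Additional notation.** A *quadratic* is a polynomial of degree at most two. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $x_U$ for the projection of $x$ onto a subspace $U$.

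## 3 Learning transformers in polynomial time

### 3.1 Tame functions of quadratic features

**Theorem 1.** *Let $G:\mathbb R^k\to\mathbb R$ be tame and polynomially Lipschitz. There are a constant $C$ and an algorithm with the following property. Let $B\ge2$, $\epsilon\in(0,1)$, and*

$$f_\star(x)=G(Q_1(x),\dots,Q_k(x)),$$

*where the $Q_i$ are unknown quadratics on $\mathbb R^n$ with $\|Q_i\|\le B$. Using $(nB/\epsilon)^C$ examples and time, the algorithm returns $\hat f$ with $\|\hat f-f_\star\|\le\epsilon$, with probability at least $0.9$. The function $\hat f$ can be evaluated within the same time bound.*

Appendix B.1 gives the proof. Constants are quadratics, so $G$ may contain finitely many unknown parameters. The features need not be identifiable or algebraically independent.

### 3.2 Transformers of a fixed shape

**Theorem 2.** *Fix a shape whose activation is tame and Lipschitz. There is a constant $C$ such that every transformer of this shape, with all weights of Frobenius norm at most $B\ge2$, is learned to $L^2(\gamma)$ error $\epsilon$ from $(dB/\epsilon)^C$ examples and in that time, with probability at least $0.9$.*

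The reduction to Theorem 1 is in Appendix B.4. Vector outputs can be learned one coordinate at a time. Correlated Gaussian tokens with known mean and covariance are covered by the affine embedding.

Some restriction on the shape is needed. With polynomially many neurons, even noiseless networks with two hidden ReLU layers are hard to learn under $\gamma$, both for statistical queries and under a cryptographic assumption [CGKM22].

### 3.3 Examples and comparison

**Example 1 (One softmax layer).** For fixed $M$ and $N$, Theorem 2 learns

$$f_\star(x)=\sum_{m\le M}\sum_{j\le N}\mathrm{softmax}_j(x_1^\top W_mx_j)\,\langle v_m,x_j\rangle$$

in polynomial time for all polynomially bounded $W_m$ and $v_m$. Thus no non-degeneracy condition is necessary for Gaussian inputs of fixed length.

**Example 2 (ReLU attention).** The model of [FGBM23] is $\sum_m\frac1N\sum_i\mathrm{ReLU}(\tilde x_0^\top W_m\tilde x_i)\langle v_m,\tilde x_i\rangle$. For fixed $M$ and $N$ it is learned with the $W_m$ unknown. By comparison, standard random-feature models of polynomial size capture only a bounded-degree part of their target [GMMM21].

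**Example 3 (Feed-forward networks).** With linear $Q_i$, Theorem 1 covers fixed-size networks of any depth, with biases and with GELU or tanh activations. The dependence on $1/\epsilon$ is polynomial. For the homogeneous ReLU networks in [CKM21, DIKR25] it is exponential, although their exponent of $d$ is an absolute constant.

### 3.4 Overview of techniques

Suppose that some features $K$ are already known, and consider a small cell on which $K$ is nearly constant. If the label takes many values there, one of its level sets confines the unknown features to a set of tiny volume. We show that such a *thin set* reveals a new feature to inverse-polynomial accuracy, up to a low-rank term. The low-rank term only adds unknown linear features, so this can happen only boundedly often. If no cell has many label values, the target is nearly locally constant along the fibers of $K$. We then list connected pieces of these fibers and learn one value on each.

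The main difficulty is extracting a feature at polynomial cost. We can afford to guess only $O(\log(nB/\epsilon))$ bits in total, so each improvement by a constant factor must cost $O(1)$ bits. But the moments of a rare set can have many large directions that are unrelated to the target.

We therefore change the reference Gaussian until the thin set looks Gaussian in all low-dimensional projections. Each change can be checked from data and needs no guess (Lemma B.3). Integration by parts then shows that only $O(1)$ large directions remain (Lemma B.4). Thinness forces one of them to correlate with the error in our current estimate of the features (Lemma B.5).

## 4 Conclusion

Under Gaussian inputs, transformers of a fixed shape are learnable in polynomial time for all polynomially bounded weights. The learner is improper, uses noiseless labels, and has an exponent that makes it impractical. The theorem does not cover growing sequence length or MLP width. We leave open label noise, polynomial dependence on the sequence length for one layer, and a comparable guarantee for gradient descent.

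## A Technical tools

Constants $C,c>0$ may change from line to line. They may depend on $G$, on numbers of features, on degrees, and on constants fixed earlier. They never depend on $n$, $B$, $\epsilon$ or the quadratics. Every tame set below belongs to a definable family determined by the same data.

### A.1 Basics on Gaussian polynomials

A *pure* quadratic is $x^\top Ax-\operatorname{tr}A$ with $A$ symmetric. Its norm is $\sqrt2|A|$, and its eigenvalues are those of $A$. For a quadratic $p$, let $\mathrm{tail}_r(p)$ be the norm of its pure part after the $r$ eigenvalues of largest modulus are deleted. This equals $\sqrt2$ times the distance from $A$ to the matrices of rank at most $r$.

Let $\Pi_D$ be the orthogonal projection onto polynomials of degree at most $D$. The Wick product is defined on Hermite polynomials by $\mathrm{He}_\alpha\diamond\mathrm{He}_{\alpha'}=\mathrm{He}_{\alpha+\alpha'}$. We use the following dimension-free facts about polynomials of bounded degree [Jan97, CW01].

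**(G1)** All $L^s$ norms, $1\le s<\infty$, are equivalent, also for vector-valued polynomials. Moreover $\|\nabla p\|\le C\|p\|$ and $\gamma(|p|>t\|p\|)\le C\exp(-ct^{2/\deg p})$. For a vector field $Y$, put $Y^*=x\cdot Y-\operatorname{div}Y$. Then $\mathbb E[Y\cdot\nabla f]=\mathbb E[fY^*]$ and $\|Y^*\|\le C\|Y\|$.

**(G2)** $\gamma(|p|\le t\|p\|)\le Ct^{1/\deg p}$.

**(G3)** If $h$ is a probability density with $\|h\|\le e^L$ and $L\ge1$, then $\|\Pi_Dh\|\le(CL)^{D/2}$.

**(G4)** For a polynomial $u$, define an operator $\mathsf M_u$ on pure quadratics by $\langle\mathsf M_up,f\rangle=\langle u,p\diamond f\rangle$. Its Hilbert–Schmidt norm is at most $C\|u\|$, since each multi-index splits in boundedly many ways.

**(G5)** Let $\rho_1,\dots,\rho_k$ be pure quadratics of bounded norm with eigenvalues at most $\delta$ in modulus. Let $g$ be a centered Gaussian vector with the same covariance. Then

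$$\rho^\alpha=\mathbb Eg^\alpha+\sum_i\rho_i\diamond f_i+O(\delta)\quad\text{in }L^2,\qquad\|f_i\|\le C.$$

Indeed, in the diagram formula, a diagram either consists of full pairings and uncontracted factors, or contains a chain of at least two matrices or a cycle of at least three. Diagrams of the second kind are $O(\delta)$. By the same expansion, as $\delta\to0$ the vector $\rho$ becomes Gaussian and independent of any fixed number of linear forms of bounded norm.

### A.2 Basics on tame sets

For $A\subseteq\mathbb R^k$, put $A^\beta=A+[-\beta,\beta]^k$ and $\partial_\beta A=A^\beta\cap(A^c)^\beta$.

**Lemma A.1.** *Let $\mu$ be a finite measure with $|\int\partial_j\psi\,d\mu|\le b\sup|\psi|$ for all $j$ and all test functions $\psi$. Then $\mu(\partial_\beta A)\le Cb\beta$ for tame $A$.*

*Proof.* Dilate $A$ one coordinate at a time. By tameness, dilation in coordinate $j$ adds a set $Y$ that meets every line in that direction in length at most $C\beta$. The hypothesis makes $\mu$ absolutely continuous. Testing it against mollifications of $\int_{-\infty}^{z_j}1_Y$ gives $\mu(Y)\le Cb\beta$. Repeat with $A^c$. ∎

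### A.3 Normal forms of quadratic maps

Let $Q=(Q_1,\dots,Q_k)$ be quadratics, and put $\Gamma=(\nabla Q_i\cdot\nabla Q_j)_{ij}$. If $\mathbb E\det\Gamma>0$, let $J=\mathbb E[\operatorname{adj}\Gamma]/\mathbb E[\det\Gamma]$. Call $Q$ *balanced* if $J=I$. The map $J^{1/2}Q$ is always balanced. A balanced map can have arbitrarily large norm.

**Lemma A.2.** *There is $r_0=r_0(k)$ such that every balanced $Q$ satisfies:*

*(a) $\mathrm{tail}_{r_0}(Q_i)\le C$ for all $i$;*

*(b) $\gamma(Q\in\partial_\beta A)\le C\beta^c$ for tame $A$.*

*Part (b) also holds for any $Q$ with $\mathrm{tail}_{r_0}(u\cdot Q)\ge|u|_\infty$ for all $u\in\mathbb R^k$.*

*Proof.* Put $\Delta=\det\Gamma/\mathbb E\det\Gamma$, $H=\operatorname{adj}\Gamma/\mathbb E\det\Gamma$, and $Y_j=\sum_iH_{ji}\nabla Q_i$. Then

$$\mathbb E\Delta=1,\qquad\mathbb EH=I,\qquad Y_j\cdot\nabla Q_i=\Delta1_{i=j},\qquad|Y_j|^2=\Delta H_{jj}.$$

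Hence $\mathbb E|Y_j|\le1$. Since $H\succeq0$, (G1) bounds $\|H\|$, $\|\nabla Y_j\|$ and $\|Y_j^*\|$.

At each point, $\nabla Y_j$ differs from $\sum_iH_{ji}\nabla^2Q_i$ by a matrix of rank at most $k$. Average this identity over a large constant number of independent Gaussian points. With positive probability, the average of $H$ is within $1/2$ of $I$ and the averages of the $\nabla Y_j$ are bounded. Inverting the average of $H$ proves (a).

Next, $\mathbb E[\Delta\,\partial_j\psi(Q)]=\mathbb E[\psi(Q)Y_j^*]$. Lemma A.1 gives $\mathbb E[\Delta1\{Q\in\partial_\beta A\}]\le C\beta$, and (G2) removes the weight $\Delta$. This proves (b).

For the last claim, add $s\xi$ to $Q$, where $\xi$ consists of $k$ new Gaussian coordinates. By (a) and the tail hypothesis, the matrix that balances $Q+s\xi$ has bounded entries. So (b) holds for $Q+s\xi$ uniformly in $s$. Apply it with $2\beta$ and let $s\to0$. ∎

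Thus a balanced map can be written as

$$Q=\pi(x_U)+R,\qquad\dim U\le C,\qquad R_i\text{ pure},\qquad\|R_i\|\le C.\tag{1}$$

Here $U$ is spanned by the linear coefficients and the top $r_0$ eigenvectors of the $Q_i$. The quadratic map $\pi$ may be huge.

**Lemma A.3.** *Let $U$ and $R$ be as in (1), and let $\delta>0$ be small. There are a number $\lambda$ among the first $C/\delta^2$ terms of $\delta,\delta^4,\delta^{16},\dots$, and a subspace $W\supseteq U$ of dimension at most $C\lambda^{-2}$, such that*

$$R_i=R_i^W+\rho_i+e_i.$$

*Here $R_i^W$ is the part of $R_i$ with eigenvalues above $\lambda$ in modulus, and it depends only on $x_W$. The term $\rho_i$ is pure in $x_{W^\perp}$ with eigenvalues at most $\lambda^4$ in modulus, and $\|e_i\|\le C\delta$.*

*Proof.* By the pigeonhole principle, for some such $\lambda$ the eigenvalues with modulus in $(\lambda^4,\lambda]$ have total square at most $\delta^2$. Let $W$ be spanned by $U$ and the eigenvectors above $\lambda$. Let $\rho_i$ be the compression to $W^\perp$ of the part below $\lambda^4$. Compression changes that part by at most $C\lambda^4\sqrt{\dim W}\le C\delta$. ∎

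The next lemma says that a typical point can be moved so as to change $Q$ in any prescribed direction.

**Lemma A.4.** *Let $Q$ be balanced. There are vector fields $X_1,\dots,X_k$, each a unit vector of $U$ or of the form $(\nabla R_j)_{U^\perp}$, with the following property. Put*

$$E=(X_a\cdot\nabla R_i)_{ia},\qquad v=\big(x_U,\,E,\,(|\nabla R_i|^2)_i\big),\qquad\mathbf M(v)=(X_a\cdot\nabla Q_i)_{ia}=\mathbf M_0(x_U)+E.$$

*There are a constant $c_0$ and a set $\mathcal G$ in a ball of radius $C$ such that $\gamma(v\in\mathcal G)\ge0.99$, and $\mathbf M^{-1}$ is analytic and bounded by $C$ within complex distance $c_0$ of $\mathcal G$.*

*Moreover, for $W$ from Lemma A.3, $\bar v=\mathbb E[v\mid x_W]$ satisfies $\|v-\bar v\|\le C\delta$.*

*Proof.* By (G2) and Markov's inequality, $\Gamma\succeq cI$ with probability at least $1/2$. Write $\Gamma=FF^\top+\Gamma^\perp$, where $F$ contains the derivatives along an orthonormal basis of $U$. The derivatives of $Q$ along all candidate fields form the matrix $[F,\Gamma^\perp]$. Its least singular value is at least a constant when $\Gamma\succeq cI$. The same then holds for its $k\times k$ submatrix of largest absolute determinant, by Cramer's rule.

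Fix a choice of columns that works with probability at least $c$. On that event $|\operatorname{adj}\mathbf M|\le C|\det\mathbf M|$. Markov's inequality and (G2) give $\|\operatorname{adj}\mathbf M\|\le C\|\det\mathbf M\|$.

Hence the following hold together with probability $0.99$:

- $|v|\le C$ and $|\det\mathbf M|\ge c\|\det\mathbf M\|$;
- all derivatives of $\det\mathbf M$ and $\operatorname{adj}\mathbf M$ along $U$, including order zero, are at most $C\|\det\mathbf M\|$.

Let $\mathcal G$ be the set of values of $v$ on this event. A small complex shift of $x$ along $U$ keeps $\mathbf M^{-1}$ bounded and changes $E$ only slightly. A Neumann series then allows arbitrary small perturbations of $E$.

Finally, $R_i-R_i^W$ has eigenvalues at most $\delta$ in modulus. Replacing $R$ by $R^W$ therefore changes the centered part of $v$ by $O(\delta)$, and makes $v$ a function of $x_W$. ∎

## B Proofs for Section 3

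Throughout, $\eta\le1/n$ is small and $L=\log(1/\eta)$. An algorithm is *efficient* if it uses $\eta^{-C}$ samples and time and fails with probability at most $\eta^c$. Every call uses fresh samples. All quantities that we estimate have variance at most $\eta^{-C}$, so Chebyshev's inequality gives any inverse-polynomial accuracy efficiently. Guesses that total $O(L)$ bits are implemented by trying them all and cutting off branches that exceed the time bound.

### B.1 Proof of Theorem 1

We first state two propositions.

**Proposition B.1 (A thin set reveals a feature).** *Let $S$ be an event determined by a bounded number of quadratics, with $\gamma(S)\ge\eta^{C_1}$. Suppose we can sample from $\gamma$ conditioned on $S$. Let $\ell$ consist of $n_1$ unknown linear forms and $q$ of $n_2$ unknown quadratics, all of norm at most $B$, where $2\le B\le1/\eta$. Suppose that a tame set $A$ satisfies*

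$$\mathrm{Leb}(A)\le\eta^{1/4},\qquad\gamma\big(S\setminus\{(\ell,q)\in A\}\big)\le e^{-cL^2}.$$

*Put $a=1/(8(n_1+n_2))$. An efficient algorithm lists tuples $K'$, each of at most $C$ quadratics of norm at most $2B$. For one tuple and some unit vector $u$, one of the following holds:*

*(i) $u\cdot\ell$ is within $\eta^{a/2}$ of a linear combination of $K'$ with coefficients at most $B$;*

*(ii) $\mathrm{tail}_C(u\cdot q-K_1')\le C\eta^{a/2}$.*

Given known quadratics $K=(K_1,\dots,K_m)$, divide $\mathbb R^m$ into *cells* of side $\eta$ and $\mathbb R$ into *bins* of length $\eta$. A bin is *heavy* for a cell if $\gamma(K\in\text{cell},\ f_\star\in\text{bin})\ge\eta^{C_1}$.

**Proposition B.2 (Few labels per cell suffice).** *For each $m$ there are constants $C_1$ and $C$ with the following property. Suppose that $n,\|K_i\|,\|Q_i\|\le B$, that $\eta\le(\epsilon/B)^C$, and that every cell has at most $\eta^{-1/2}$ heavy bins. Then an efficient algorithm lists hypotheses, one of which is within $\epsilon$ of $f_\star$.*

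Appendices B.2 and B.3 prove these propositions.

*Proof of Theorem 1.* Assume $B\ge n$. A *description* of size $B$ and accuracy $\alpha$ is a relation

$$\|Q-\Psi(K,\ell,q)\|\le\alpha.$$

Here $K$ consists of $m$ known quadratics, $\ell$ of $n_1$ unknown linear forms, and $q$ of $n_2$ unknown quadratics. The map $\Psi$ is an unknown polynomial. All norms and coefficients are at most $B$. The *type* is $(n_2,n_1,m,\deg\Psi)$.

We claim that each type has a constant $C$ with the following property. Given $K$ from a description of accuracy $(\epsilon/B)^C$, one can list hypotheses in time $(B/\epsilon)^C$, one of which is $\epsilon$-accurate. We use lexicographic induction on $(n_2,n_1)$.

Take $\eta=(\epsilon/B)^{C'}$ with $C'$ large, and require $\alpha\le\eta^2$. Run Proposition B.2. If its hypothesis holds, we are done. Otherwise some cell, with center $z$, has more than $\eta^{-1/2}$ heavy bins.

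By (G1), outside probability $e^{-cL^2}$ all features are at most $BL^2$ and $|Q-\Psi|\le\eta$. For a bin with center $t$, the event $S=\{K\in\text{cell},\ f_\star\in\text{bin}\}$ then forces $(\ell,q)$ into the tame set

$$A_t=\{w:\ |w|_\infty\le BL^2,\ \ |G(\Psi(z,w))-t|\le(BL)^C\eta\}.$$

Each $w$ lies in at most $3(BL)^C$ of these sets. So some heavy bin has $\mathrm{Leb}(A_t)\le\eta^{1/4}$ when $C'$ is large. If $n_1=n_2=0$, this makes $A_t$ empty, which contradicts heaviness. Otherwise guess the cell and bin, and apply Proposition B.1. The event $S$ is determined by $(K,Q)$ and can be sampled by rejection.

Add $K'$ to $K$. In case (i), eliminate $u\cdot\ell$, which lowers $n_1$. In case (ii), replace $u\cdot q$ by $K_1'$ plus a quadratic in boundedly many new unknown linear forms, which lowers $n_2$. The new description has size $B^C$ and accuracy $\alpha+B^C\eta^{a/2}$. Its type lies in a finite set that does not depend on $C'$. For large $C'$ the induction hypothesis applies, and the claim follows.

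Start from the exact description $q=Q$. Clip all listed hypotheses at $(B/\epsilon)^C$ and select one by its squared error on fresh examples. Rescaling $\epsilon$ completes the proof. ∎

### B.2 Proof of Proposition B.1

Call a probability measure $\zeta$ *$\tau$-flat* if

$$\mathbb E_\zeta p^2\le100\|p\|^2\ \text{ for all quadratics }p,\qquad\big|\mathbb E_\zeta e^{i\omega\cdot x}-e^{-|\omega|^2/2}\big|\le\tau\ \text{ for }|\omega|\le1/\tau.$$

By Lévy's continuity theorem, its marginals of bounded dimension are uniformly weakly close to Gaussian when $\tau$ is small. In the next three lemmas, $\zeta=h\gamma$ with $\|h\|\le\eta^{-C}$, and algorithms receive samples from $\zeta$. The exponent in this bound affects only running times.

**Lemma B.3.** *For small $\tau,\kappa>0$ there are $\theta\in(0.9,1)$ and an efficient algorithm that either correctly reports that $\zeta$ is $\tau$-flat, or returns a Gaussian $\nu$ with bounded mean that satisfies one of the following:*

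*(a) $I/2\preceq\mathrm{Cov}(\nu)\preceq I$ and $\mathbb E_\zeta(d\nu/d\gamma)^\theta\ge1+c$;*

*(b) $I/2\preceq\mathrm{Cov}(\nu)\preceq e^\kappa I$ and $\mathbb E_\zeta(d\nu/d\gamma)^\theta\ge2$.*

**Lemma B.4.** *For all $k$ and $D$ there are $\Lambda$ and $\tau$ with the following property. If $\zeta$ is $\tau$-flat and $h$ is a function of $k$ quadratics, then some probability density $h'\le1.2h$ has $\|\Pi_Dh'\|\le\Lambda$.*

**Lemma B.5.** *Let $r=r_0(n_2)+2n_1$. There are constants $\beta,\tau,c_\star>0$ with the following property. Let $\zeta$ be $\tau$-flat, with $h$ a function of a bounded number of quadratics. Let $\ell$ consist of $n_1$ affine functions, and let $R$ consist of $n_2$ quadratics with*

$$\mathrm{tail}_r(R_i)\le1,\qquad\mathrm{tail}_r(u\cdot R)\ge|u|_\infty\quad\text{for all }u.$$

*Let $A$ be tame, with sections $A_\ell\subseteq\mathbb R^{n_2}$ that satisfy $\mathbb E_\gamma\mathrm{Leb}(A_\ell)\le\eta^{1/8}$ and $\zeta(R\in A_\ell^\beta)\ge0.999$. Then $n_2\ge1$, and an efficient algorithm lists $C$ pure quadratics of norm at most $1$. One of them, $s$, satisfies $\mathrm{tail}_r(R_i-s)\le1-c_\star$ for some $i$.*

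*Proof of Proposition B.1.*

**Step 1. States.** A state consists of a Gaussian $\nu$, a tuple $P$ of $n_2$ quadratics, and a box $\mathcal B$. Define

$$Z=\int1_S\,1\{P\in\mathcal B\}\,(d\nu/d\gamma)^\theta\,d\gamma\le1,$$

and let $\zeta$ be this measure divided by $Z$. Its density with respect to $\nu$ has $L^2(\nu)$ norm at most $1/Z$. The density is a function of $P$, of $\log(d\nu/d\gamma)$, and of the quadratics that determine $S$.

If $Z\ge\eta^C$, we can sample $\zeta$ efficiently by rejection. Indeed, truncating the weight at level $b$ costs at most $b^{1-1/\theta}/Z$ in total variation. We apply the three lemmas in coordinates in which $\nu$ is standard.

Let $N(u)=\mathrm{tail}_r(u\cdot(q-P))$, computed in those coordinates. A state is *final* if some unit $u$ has $\mathrm{Var}_\nu(u\cdot\ell)\le\eta^{2a}$ or $N(u)\le\eta^a$.

For a non-final state, a *frame* is a matrix $T$ that maximizes $|\det T|$ among matrices whose rows have $N\le1$. This is the Auerbach construction. Replacing one row shows that

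$$N(T^\top u)\ge|u|_\infty\quad\text{for all }u.\tag{2}$$

Also $|\det T|\le\eta^{-an_2}$. Initially $\nu=\gamma$ and $P=0$, so $Z=\gamma(S)$ and $|\det T|\ge\eta^{n_2}$.

**Step 2. Rounds.** Until the state is final, perform the following round $t$. Let $T_t$ be its starting frame.

1. Guess $T_t$ to small constant relative accuracy. Choose a box of constant size in this frame, on which $|T_t(P-p)|_\infty\le\beta/(2n_2)$ for its center $p$.
2. Apply Lemma B.3 repeatedly, replacing $\nu$ each time, until $\zeta$ is flat. Each replacement multiplies $Z$ by the stated gain. Let $\kappa_t$ be $\kappa$ times the number of moves of type (b). Stop if the state is final, and otherwise let $T'$ be the new frame.
3. If some entry of $T'T_t^{-1}$ exceeds $2$ in modulus, end the round. Otherwise apply Lemma B.5 to $R=T'(q-P)$. Guess $s$ and $i$, and add $gs$ to $P$, where $T'g$ is within a small constant of the $i$-th basis vector.

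We check that Lemma B.5 applies. We have $|T'(P-p)|_\infty\le\beta$ on the box, so we use the sections $T'(A_\ell-p)$. The density of $\ell$ under $\nu$ is at most $\eta^{-an_1}$. Their expected volume is therefore at most $\eta^{1/4-a(n_1+n_2)}=\eta^{1/8}$. By Hölder's inequality, the exceptional part of $S$ has $\zeta$-mass at most $e^{-(1-\theta)cL^2}/Z$, which is negligible. If $n_2=0$, there is no box, and Lemma B.5 shows that the state is final after item 2.

**Step 3. Accounting.** Item 2 increases $N$ by a factor of at most $e^{\kappa_t}$. Put

$$\Delta_t=\log|\det T_{t+1}|-\log|\det T_t|+n_2\kappa_t.$$

If the round ends early, replacing one row of $e^{-\kappa_t}T_t$ by a row of $T'$ gives $\Delta_t\ge\log2$. Otherwise the update lowers $N$ by nearly $c_\star$ on one row of $T'$, and changes it by an arbitrarily small constant on the others. In both cases $\Delta_t\ge c$.

By (2), the entries of $T_tT_{t+1}^{-1}$ are at most $Ce^{\kappa_t}$. By Cramer's rule, those of its inverse are at most $Ce^{\Delta_t}$. Flatness gives $|s|\le20$ with $\zeta$-probability at least $3/4$. On this event, the new $P$ lies in a region covered by $\exp(C(\Delta_t+\kappa_t))$ boxes of the next round. Choose the heaviest one. The loss in $\log Z$ and the number of guessed bits are then both at most $C(\Delta_t+\kappa_t)$. These constants do not depend on $\kappa$ or $\theta$.

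Sum over any initial sequence of rounds that end in non-final states. The bounds on $\det T$ give the first inequality below. The second holds because $Z\le1$ and each move of type (b) doubles $Z$:

$$\sum\Delta_t\le CL+n_2\sum\kappa_t,\qquad\frac{\log2}{\kappa}\sum\kappa_t\le CL+C\sum(\Delta_t+\kappa_t).$$

For a small constant $\kappa$, both sums are $O(L)$. By induction, $Z\ge\eta^C$ throughout, as Steps 1 and 2 require. A final state is reached after $O(L)$ rounds, replacements and guessed bits.

**Step 4. Reading off a feature.** Let $\sigma_j^2$ be the eigenvalues of $\mathrm{Cov}(\nu)$ in the original coordinates. Gaussian integration gives

$$\eta^C\le Z\le\prod_j\frac{\sigma_j^{1-\theta}}{\sqrt{\theta+(1-\theta)\sigma_j^2}}.$$

Each factor is at most one. So the span $V$ of the eigenvectors with $\sigma_j<\eta^{a/4}$ has bounded dimension.

If $\mathrm{Var}_\nu(u\cdot\ell)\le\eta^{2a}$, then (i) holds with $K'=x_V$.

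If $N(u)\le\eta^a$, compress to $V^\perp$ and undo the change of coordinates. This gives $\mathrm{tail}_{r'}(u\cdot(q-P))\le\eta^{a/2}$ under $\gamma$, where $r'=r+2\dim V$. Since $\|P\|\le\eta^{-C}$, we can guess $u$ accurately enough with $O(L)$ bits. Let $K_1'$ be the pure part of $u\cdot P$ with its top $r'$ eigenvalues deleted. Its norm is at most $B+1$, and (ii) holds. ∎

#### B.2.1 Proof of auxiliary lemmas

*Proof of Lemma B.3.*

**Step 1. One dimension.** For each $\tau'>0$ there are $c$, $\theta$ and a finite set of laws $\mathsf N(b,1)$ and $\mathsf N(b,1/2)$ with the following property. If none has gain $1+c$ against a law on $\mathbb R$, then that law has its first four moments, and its characteristic function on $[-1/\tau',1/\tau']$, within $\tau'$ of the Gaussian ones.

Suppose not. Let $c\to0$ and $\theta\to1$, and let the finite sets exhaust the rational $b$. The tests $\mathsf N(b,1)$ bound exponential moments, so a subsequence of counterexamples converges together with its moments. The limit satisfies $\mathbb E[d\mathsf N(b,1/2)/d\gamma]\le1$ for all $b$. The average of the left side over $b\sim\mathsf N(0,1/2)$ is one, so equality holds for all $b$. By uniqueness of Laplace transforms the limit is Gaussian, a contradiction.

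So any known direction with a noticeably non-Gaussian marginal yields outcome (a).

**Step 2. Quadratics.** Maximize $\mathbb E_\zeta p^2$ over centered unit quadratics. This is an eigenvalue problem. If the maximum is below $50$, the first flatness condition holds. Otherwise we find $p$ with $\mathbb E_\zeta p^2\ge40$.

Write $p=p_1+p_2$, where $p_2$ is the pure part with eigenvalues at most $\kappa/3$ in modulus. Then $p_1$ depends on $O(\kappa^{-2})$ known coordinates. If $\mathbb E_\zeta p_1^2\ge9$, some direction among these has a moment of order at most four that differs from the Gaussian one by a constant. A net search gives (a).

Otherwise $\mathbb E_\zeta p_2^2\ge9$, so $\mathbb E_\zeta\cosh(\theta p_2)\ge4.6$. For small $\kappa$ we have $\mathbb E_\gamma e^{\pm p_2}\le e^{0.6}$. One of the Gaussians proportional to $e^{\pm p_2}\gamma$ then satisfies (b).

From now on, the first flatness condition holds.

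**Step 3. A space of test functions.** Draw $(x,x')\sim\zeta\otimes\gamma$, and put $y=(x+x')/\sqrt2$ and $\xi=(x-x')/\sqrt2$. Fix a small constant $\tau'$ and then a large constant $D$.

By (G3), the Hermite moment tensors of $\zeta$ of order at most $4D$ have norm at most $L^C$. Let $V_0$ be spanned by the singular vectors of their one-index flattenings whose singular values exceed a small constant. Then $\dim V_0\le L^C$, and every direction orthogonal to $V_0$ has nearly Gaussian moments up to order $4D$.

Let $\mathcal H$ consist of the polynomials of degree at most $D$ in $V_0^\perp$ and at most $L^{2/3}$ in $V_0$. Its dimension is at most $\eta^{-C}$. We claim that, for $|\omega|\le2/\tau$, the function $e^{i\omega\cdot y}$ is within $\tau'$ of an element of $\mathcal H+i\mathcal H$ in $L^2$, both under the law of $y$ and under $\gamma$.

To see this, multiply the Taylor polynomials of its factors on $V_0^\perp$ and $V_0$. The first remainder has $L^4$ norm at most $(C|\omega|\sqrt D)^D/D!$, with $C$ absolute. A unit linear form has $L^j(\zeta)$ norm at most $C\sqrt{L+j}$. So the second remainder has $L^4$ norm at most $(C|\omega|\sqrt L)^j/j!$ with $j=\lfloor L^{2/3}\rfloor$. Both are small.

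**Step 4. Reduction to $O(L)$ dimensions.** Consider the quadratic form

$$\mathcal I(u)=\sup_{p\in\mathcal H}\frac{(\mathbb E[(u\cdot\xi)\,p(y)])^2}{\mathbb Ep(y)^2+\|p\|^2},$$

which can be estimated efficiently. Under $\gamma\otimes\gamma$, the variable $\exp(\xi\cdot Y(y)-|Y(y)|^2/2)$ has mean one for every $Y$. The entropy inequality with $Y=\mathbb E[\xi\mid y]$ therefore gives

$$\operatorname{tr}\mathcal I\le\mathbb E|Y|^2\le2\,\mathrm{KL}(\zeta\,\|\,\gamma)\le CL.$$

So the span $V_1$ of the eigenvectors of $\mathcal I$ with eigenvalue above $\tau'^2$ has dimension $O(L)$.

Put $\phi(\omega)=e^{|\omega|^2/2}\,\mathbb E_\zeta e^{i\omega\cdot x}$. For a unit vector $u\perp V_1$ and $|\omega|\le1/\tau$, Step 3 gives

$$e^{-|\omega|^2}|\partial_u\phi(\omega)|=\big|\mathbb E[u\cdot(x-x')\,e^{i\omega\cdot(x+x')}]\big|=O(\tau').$$

For small $\tau'$, it follows that $|\phi(\omega)-\phi(\omega_{V_1})|\le\tau/2$. Run the test of Step 1 on a net of the unit sphere of $V_1$ of small constant mesh. The net has $e^{O(L)}$ points, and it suffices because second moments are bounded. Either we obtain (a), or $\zeta$ is $\tau$-flat. ∎

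*Proof of Lemma B.4.*

**Step 1. Reduction.** Write $h=g(Q)$. We may assume that $g$ is smooth and $Q$ is balanced. Indeed, $h$ is an $L^2$ limit of densities $g_j(Q+s_j\xi)$, with $g_j$ smooth and compactly supported and with $\xi$ new Gaussian coordinates. The hypotheses persist up to arbitrarily small errors. The conclusion passes to weak limits and survives averaging over $\xi$.

**Step 2. A cutoff.** Use the notation of Lemma A.4. Flatness gives $\mathbb E_\zeta|v-\bar v|^2\le C\delta^2$. Choose $\delta$ small, and then $\tau$ so small that $x_W$ is nearly Gaussian under $\zeta$. Then $v$ is within $c_0/4$ of $\mathcal G$ with $\zeta$-probability at least $0.95$.

The $X_a^*$ are quadratics of bounded norm, so they are bounded with $\zeta$-probability $0.99$. Hence there is a smooth cutoff $\chi=\chi_0(v,X^*)\in[0,1]$ with $\mathbb E_\zeta\chi\ge0.9$. We take $\chi_0$ with bounded derivatives, supported where $X^*$ is bounded and $v$ is within $c_0/2$ of $\mathcal G$.

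Call a tensor-valued function *controlled* if it is supported in $\operatorname{supp}\chi$ and each of its derivatives is bounded by a constant in Frobenius norm. On $\operatorname{supp}\chi$, both $x_U$ and the $\nabla R_i$ are bounded. So $v$, $X_a$, $X_a^*$ and their derivatives are bounded there. By Cauchy's estimates, so are $\mathbf M^{-1}$ and its derivatives.

**Step 3. Integration by parts.** Let $H$ be a Hermite polynomial in $x_U$ of degree at most $D$, and let $j\le D$. Derivatives along $U^\perp$ do not see $\pi$, so

$$\mathbb E[\chi\,g(Q)\,H\,\mathrm{He}_j(x_{U^\perp})]=\mathbb E\big[\nabla^j_{U^\perp}(\chi H g(Q))\big]=\sum_{|\alpha|\le j}\mathbb E[(\partial^\alpha g)(Q)\,\Psi_\alpha],$$

with each $\Psi_\alpha$ controlled. A derivative can be removed from $g$ by the identity

$$\mathbb E[(\partial_ig)(Q)\,\Psi]=\mathbb E\Big[g(Q)\sum_a(X_a^*-X_a\cdot\nabla)\big((\mathbf M^{-1})_{ai}\Psi\big)\Big],$$

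and the new factor is again controlled. After all derivatives are removed, the tensor has norm at most $C\,\mathbb Eg(Q)=C$. There are boundedly many pairs $(H,j)$, so $h'=\chi h/\mathbb E_\zeta\chi$ has the required properties. ∎

*Proof of Lemma B.5.* Write $R=\pi(x_U)+R'$, where $R_i'$ is the pure part of $R_i$ without its top $r$ eigenvalues. We take $U$ of bounded dimension and containing the directions of $\ell$. Put $w=(x_U,R')$. The event $R\in A_\ell^\beta$ has the form $w\in\Omega$ for a tame set $\Omega$.

**Step 1. A neighborhood of $\Omega$ is unlikely under $\gamma$.** Except with probability $\eta^{1/16}$, the section $A_\ell$ has volume at most $\eta^{1/16}$. It then contains no cube of side $\sqrt\beta$, so $A_\ell^{\sqrt\beta}\subseteq\partial_{2\sqrt\beta}A_\ell$.

Conditioning on $\ell$ changes each quadratic form by rank at most $2n_1$. So Lemma A.2 applies conditionally, and the set $S_1=\{R\in A_\ell^{\sqrt\beta}\}$ has $\gamma(S_1)\le C\beta^c+\eta^{1/16}$.

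Suppose $w(x)\in\Omega^\beta$ and $|\nabla R'(x)|\le c/\sqrt\beta$. Then a shift of size $O(\beta)$ along $U$ moves $x$ into $S_1$. The sections of $S_1$ parallel to $U$ are tame. Lemma A.1, applied to the Gaussian measure on $U$, and Chebyshev's inequality give

$$\gamma(w\in\Omega^\beta)\le C\beta^c+\eta^{1/16}.$$

Fix $\beta$ so that this is at most $0.01$.

**Step 2. A polynomial certificate.** Let $0\le f\le1$ be $1/\beta$-Lipschitz, equal to one on $\Omega$ and zero outside $\Omega^\beta$. Polynomials are dense for the weighted sup norm with weight $e^{-c|w|}$, because a measure with exponential tails is determined by its moments. By Arzelà–Ascoli, for each $\delta'>0$ there is a polynomial $p$ of bounded degree and coefficients with $|p-f|\le\delta'e^{c|w|}$.

Put $\Phi=4p^2+|w|^2/b^2$. Take $b$ large and then $\delta'$ small. The exponential tails of $w$ give

$$\Phi\ge0,\qquad\Phi\ge1\text{ on }\Omega,\qquad\mathbb E_\gamma\Phi(w)\le0.1.$$

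Let $D=4\deg\Phi$. Draw a sample from $\zeta$. Among probability measures $\zeta'$ bounded by twice the empirical measure, minimize the norm of the polynomial $u$ that represents $p\mapsto\mathbb E_{\zeta'}p$ in degrees at most $D$. This is a convex program, and Lemma B.4 gives $\|u\|\le\Lambda+1$. Also $\mathbb E_{\zeta'}\Phi\ge0.99$.

**Step 3. Locating the discrepancy.** Split $R'$ by Lemma A.3. By (G5),

$$\Phi(w)=\bar\Phi(x_W)+\sum_i\rho_i\diamond f_i+O(\delta),\qquad\|f_i\|\le C.$$

Here $\bar\Phi\ge0$ is obtained by dropping the $e_i$, replacing $\rho$ by an independent Gaussian vector, and averaging over that vector. Thus $\mathbb E_\gamma\bar\Phi\le0.1+O(\delta)$.

For any $b'>0$,

$$\mathbb E_{\zeta'}\bar\Phi\le\mathbb E_{\zeta'}\min(\bar\Phi,b')+C\Lambda/b'.$$

Take $b'$ large, $\delta$ small, and then $\tau$ small. Since $x_W$ is nearly Gaussian under $\zeta$ and $\zeta'$ is at most twice the empirical measure, the right side is at most $0.3$. Therefore

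$$\sum_i\langle u,\rho_i\diamond f_i\rangle\ge\tfrac12.$$

In particular $n_2\ge1$, and $\|\mathsf M_u\rho_i\|\ge c$ for some $i$. By (G4), one of the top $C$ right singular vectors $s_0$ of $\mathsf M_u$ has $|\langle s_0,\rho_i\rangle|\ge c'$. The constant $c'$ does not depend on $\delta$.

Let $s_1$ be the part of $s_0$ with eigenvalues at most $\lambda^2$ in modulus. Duality of the nuclear and operator norms gives

$$|\langle s_0-s_1,\rho_i\rangle|\le C\lambda^2,\qquad|\langle s_1,R_i'^{\,W}\rangle|\le C\lambda.$$

Hence $|\langle s_1,R_i'\rangle|\ge c'/2$ for small $\delta$. For one choice of sign, $s=\pm(c'/2)s_1$ satisfies $\|R_i'-s\|^2\le1-c'^2/4$. The algorithm lists all choices of $s_0$, $\lambda$ and the sign. ∎

### B.3 Proof of Proposition B.2

We clip predictions at a polynomial level. It then suffices to predict within $C\sqrt\eta$ outside a set of probability $O(\epsilon_1)$, for a suitable $\epsilon_1=(\epsilon/B)^C$. We take $\eta$ below a large power of $\epsilon_1$.

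**Step 1. A tree of Gaussians.** We build a tree of depth $\lceil\log_2(1/\epsilon_1)\rceil$ with root $\gamma$. Pad the input with $m+1$ new Gaussian coordinates $\xi^{(j)}$ for each level $j$. At a node $\nu$ of level $j$, consider

$$K^+=\big(K,\ \log(d\nu/d\gamma)\big)+\eta^3\xi^{(j)}.$$

Pass to coordinates in which $\nu$ is standard, and balance $K^+$. Apply Lemmas A.3 and A.4, with a small constant $\delta$ chosen in Step 2. Let $e$ collect the errors $e_i$ and $v-\bar v$, for all candidate fields $X_a$.

Write $x_\perp=x_{W^\perp}$. For $z\in W^\perp$, put

$$x_\varphi=x_W+\cos\varphi\;x_\perp+\sin\varphi\;z.$$

Each component of $e(x_\varphi)$ or $\rho(x_\varphi)$ is a trigonometric polynomial in $\varphi$. Its coefficients are quadratics in $x$, pure quadratics in $z$, and terms $b(x)\cdot z$ with $b$ affine. Let $\mathcal R$ consist of these quadratics in $x$, the quadratics $|b(x)|^2$, and an orthonormal basis of the span of the $\rho_i$. The size of $\mathcal R$ is bounded independently of $\delta$.

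Call $x$ *regular* if $|p(x)|\le C_2\|p\|$ for all $p\in\mathcal R$. Call it *good* if, in addition, $\bar v(x_W)$ is within $c_0/4$ of $\mathcal G$. We claim that

$$1_{\text{not good}}\,\nu\le\sum_jp_j\nu_j,\qquad\sum_jp_j\le\tfrac12,\tag{3}$$

for boundedly many Gaussians $\nu_j$, each a bounded affine distortion of $\nu$.

For a unit quadratic $p$, use $1\{|p|>C_2\}\le e^{-C_2/4}(e^{p/4}+e^{-p/4})$. For large $C_2$, this covers the irregular points with weight $0.1$. The same inequality covers, with weight $0.1$, the points where $x_W$ is outside a large ball.

Inside the ball, the bad values of $x_W$ have a neighborhood of constant radius on which $\bar v$ is at distance at least $c_0/8$ from $\mathcal G$. This neighborhood has probability at most $0.02$. Take Gaussians that are narrow along $W$, with centers on a fine grid in this neighborhood. A Riemann sum of them dominates the bad part with weight at most $0.1$. This proves (3).

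The children of $\nu$ are all these tilts, together with the narrow Gaussians at all grid points near the ball. They can be computed without knowing $\mathcal G$. The number of nodes and their distortions are at most $\epsilon_1^{-C}\le\eta^{-1/2}$. The padding makes every balancing matrix at most $\eta^{-C}$ in norm.

Iterating (3) leaves a remainder of mass at most $\epsilon_1$. Together with Markov's inequality, this shows that outside $\gamma$-probability $3\epsilon_1$, each point is good for a node at which

$$\eta\le d\nu/d\gamma\le1/\eta.\tag{4}$$

At each node, divide the regular points with $|x|\le1/\eta$ into *pieces*, using a grid of mesh $\eta^C$ in $(x_W,K^+)$. There are $\eta^{-C}$ pieces. Call a piece good if it contains a good point that satisfies (4).

**Step 2. Joining two points of a good piece.** Suppose $v(y)$ is within $c_0/2$ of $\mathcal G$. The Jacobian of

$$t\mapsto K^+\Big(y+\sum_at_aX_a(y)\Big)$$

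is $\mathbf M$ evaluated within $O(|t|)$ of $v(y)$. Its inverse is therefore bounded when $|t|$ is below a small constant. If also $|K^+(y)-K^+(x)|\le c_1$, we can lift the segment from $K^+(y)$ to $K^+(x)$. This defines a correction $\mathcal P(y)=y+\sum_at_a(y)X_a(y)$ with $K^+(\mathcal P(y))=K^+(x)$. By the implicit function theorem, $\mathcal P$ is locally $\eta^{-C}$-Lipschitz where $|y|\le C/\eta$.

Let $x,x'$ lie in the same good piece, and draw $z$ standard Gaussian in $W^\perp$. Fix $c_2$ much smaller than $c_0$ and $c_1$. Consider the event that $|\rho(z)-\rho(x)|\le c_2$ and that the cross terms $b(x)\cdot z$ and $b(x')\cdot z$ of $\rho$ are at most $c_2$ in modulus. By regularity and (G5), its probability is at least a constant $p_0$ that does not depend on $\delta$, once $\delta$ is small.

By regularity and Chebyshev's inequality, $e$ stays below $c_2$ along both arcs $x_\varphi$ and $x_\varphi'$, except with probability $O(\delta^2)$. Fix $\delta$ so that this probability is at most $p_0/2$.

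So with probability at least $p_0/2$, both $K^+$ and $v$ vary by only $O(c_2)$ along the path

$$x\ \to\ x_W+z\ \to\ x_W'+z\ \to\ x',$$

which consists of the two arcs and a very short segment. Applying $\mathcal P$ gives a path on which $K^+$ is constant. Its endpoints are within an arbitrarily large power of $\eta$ of $x$ and $x'$, by the choice of mesh.

**Step 3. The target is nearly constant along the path.** Let $\mathcal N$ be the set of inputs whose label bin is not heavy for their cell, or whose norm exceeds $BL^2$ in the original coordinates. Counting cells and bins gives $\gamma(\mathcal N)\le\eta^{C_1-C}$. The target is $\eta^{-1}$-Lipschitz near points outside $\mathcal N$.

Round $\varphi$ and $t$ to grids of mesh $\eta^C$. Now draw $x,x'$ independently from $\nu$, and $z$ as before. For fixed $\varphi$, the points $x_\varphi$ and $x_\varphi'$ have law $\nu$. For fixed small $t$, the map $y\mapsto y+\sum_at_aX_a(y)$ is affine and close to the identity in Frobenius norm. It therefore sends $\nu$ to a law whose density is bounded in $L^2(\nu)$.

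By Cauchy–Schwarz and a union bound, the following hold except with probability $\eta^{C_1/2-C}$:

- $|x|$, $|x'|$ and $|z|$ are at most $1/\eta$;
- no grid point lies in $\mathcal N\cap\{d\nu/d\gamma\le\eta^{-2}\}$.

Here $C$ does not depend on $C_1$.

Suppose these events and that of Step 2 hold. Along the rounded path, $K$ and $\log(d\nu/d\gamma)$ change by at most $\eta$. By (4), every point of the path lies outside $\mathcal N$. The path meets at most $3^m$ cells, hence at most $3^m\eta^{-1/2}$ bins. Consecutive labels differ by at most $\eta$. Therefore $|f_\star(x)-f_\star(x')|\le C\sqrt\eta$.

**Step 4. The hypothesis.** Divide the failure probability by $p_0/2$, and use (4) to return to $\gamma$. For every good piece $\mathcal C$,

$$(\gamma\otimes\gamma)\big\{x,x'\in\mathcal C:\ |f_\star(x)-f_\star(x')|>C\sqrt\eta\big\}\le\eta^{C_1/2-C}.$$

Let $\eta^{-C_3}$ bound the number of pieces, and choose $C_1$ large. Then, on every good piece, $f_\star$ is within $C\sqrt\eta$ of a constant outside a set of $\gamma$-mass $\eta^{C_3+1}$.

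The learner tests this property on every piece, up to constant factors, and stores the constant when the test passes. It predicts with any accepted piece that contains the input, and predicts zero if there is none. The error exceeds $C\sqrt\eta$ with probability at most $3\epsilon_1+O(\eta)$. Finally, fix the padding coordinates at $O(L)$ independent random values and list the resulting hypotheses. By Markov's inequality, one of them is $\epsilon$-accurate with probability at least $1-\eta$. ∎

### B.4 Proof of Theorem 2

We show by induction over the layers that every hidden vector has the form

$$h(x)=\sum_\alpha g_\alpha(Q(x))\,a_\alpha(x).$$

Here the $a_\alpha$ are affine maps and $Q$ is a list of quadratics, all of norm at most $(nB)^C$. The number of terms, the length of $Q$, and the scalar functions $g_\alpha$ depend only on the shape. This holds for the embedding.

An attention score equals $\sum_{\alpha,\alpha'}g_\alpha g_{\alpha'}\,(a_\alpha^\top Wa_{\alpha'})$. Append the quadratics $a_\alpha^\top Wa_{\alpha'}$ to $Q$. Treat squared norms, MLP pre-activations and the final readout in the same way. Each layer then multiplies affine images of the $a_\alpha$, or constant vectors, by scalar functions of the enlarged list. This preserves the form.

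So $f_\star=G(Q)$, where $G$ is a fixed composition of polynomials, softmax, $\sigma$ and $t\mapsto(1+|t|)^{-1/2}$. Such a function is tame and polynomially Lipschitz, and Theorem 1 applies. ∎
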